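# How Much Can Operational Costs Help Learning? Sharp Limits for Continuous Costs on Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work bounds how much prior knowledge of operational costs can help a learner, in the worst case over the true model. We consider any compact convex class of linear models. The learner is told the exact optimal costs of $V$ decision problems, which are fixed in advance and whose costs are continuous in the model. We show that some cost value leaves a hypothesis space with nearly the metric entropy of the whole class, up to an additive term of $V$ times a logarithm, at a resolution finer by a factor of order $\sqrt V$. For fixed-design Gaussian regression, we show that the costs lower the minimax risk by at most a factor of order $V$, up to an additive $\sigma^2/n$. Staffing linear programs attain both orders on the $\ell_1$ ball with an orthogonal design. Linear costs cannot: up to constants, each is worth at most one parameter.

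## 1. Introduction

A practitioner who knows little about the coefficients of a model may still know what it costs to act on its predictions. Tulabandhula and Rudin (2013) proposed to use this knowledge to restrict the hypothesis space. They relaxed cost constraints to halfspaces, and bounded the covering number of a norm ball cut by $V$ halfspaces. We would like to know how far such bounds could be improved by keeping the whole decision problem. We ask three questions:

- **Q1.** How much can $V$ costs shrink the hypothesis space, whatever the decision problems are?
- **Q2.** How much can they lower the error of the best learning algorithm?
- **Q3.** Is anything lost when the costs are replaced by linear constraints?

An extreme cost value can single out one model, so we study the benefit that is guaranteed for every value the costs might take. Throughout, the class is compact and convex. The costs are continuous in the model and are chosen before any label or cost value is seen.

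Our answer to Q1 is that the costs buy at most a factor of order $\sqrt V$ in resolution. For some cost value, the remaining models have almost as much entropy at scale $c\epsilon/\sqrt V$ as the whole class has at scale $\epsilon$, apart from $V$ times a logarithm (Theorem 5). The bound does not depend on the dimension, the number of unlabeled examples, or the size of the decision problems.

For Q2, let $\mathcal R$ and $\mathcal R_\Phi$ be the minimax risks without and with the costs, in fixed-design regression with Gaussian noise. Theorem 6 states that
$$\mathcal R\le CV\,(\mathcal R_\Phi+\sigma^2/n).$$
Thus a single cost does not change a minimax rate that is slower than $\sigma^2/n$.

The answer to Q3 is yes. Linear costs obey the stronger inequality $\mathcal R\le C(\mathcal R_\Phi+V\sigma^2/n)$, while staffing costs attain the factor $V$. For the unit $\ell_1$ ball in $\mathbb R^p$ with an orthogonal design, small $\epsilon$, and $p$ at least a fixed power of $1/\epsilon$, we locate the threshold (Theorem 8). With $c/\epsilon^2$ continuous costs, the covering number can remain $p^{\Theta(1/\epsilon^2)}$, the order of the bound of Tulabandhula and Rudin. With $\lceil 2/\epsilon^2\rceil$ staffing costs it is always $1$. To do the same with linear costs takes at least $c\epsilon^{-2}\log p$ of them.

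Earlier work treats particular constraint sets. Tulabandhula and Rudin (2014) give upper bounds for linear, quadratic and conic side knowledge, and a lower bound for quadratic constraints. We know of no earlier lower bound that covers all continuous costs on all convex classes. The closest mathematical results concern waists and widths, and we discuss them in Section 4.

Section 2 defines the setting, and Section 3 gives the staffing example. Section 5 states and proves the lower bounds.

## 2. Learning With and Without Cost Knowledge

Let $X$ be the $n\times p$ matrix whose rows are the training instances. Models have the form $f(x)=\beta^Tx$, with $\beta$ in a nonempty compact convex set $\mathcal B\subset\mathbb R^p$. Given unlabeled instances $\{\tilde x_j\}_j$ and $V\ge1$ decision problems, define
$$\Phi_\nu(\beta)=\min_{\pi\in\Pi_\nu(\beta)}\mathrm{OpCost}_\nu(\pi,\beta,\{\tilde x_j\}_j),\qquad \nu=1,\dots,V.$$

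Our lower bounds assume only that $\Phi=(\Phi_1,\dots,\Phi_V):\mathcal B\to\mathbb R^V$ is **continuous**. This holds for a fixed finite policy set with a continuous objective, as in knapsack and routing problems. It also holds for linear programs of finite value whose right-hand side is continuous in $\beta$, as in scheduling. It can fail when $\beta$ enters the constraints of an integer program. Some restriction is necessary, since an arbitrary real number can encode all of $\beta$.

A learner who is told that $\Phi(\beta)=\alpha$ has the hypothesis space
$$\mathcal B_\alpha=\{\beta\in\mathcal B:\Phi(\beta)=\alpha\},$$
which we call a *level set*. The weaker belief $\Phi(\beta)\le\alpha$ gives a larger set, and so does any relaxation of it. Lower bounds for level sets therefore apply to these sets too.

We write $\bar X=X/\sqrt n$ and use $\|\cdot\|$ for the Euclidean norm. The distance between two models is $\|\bar X(\beta-\beta')\|$, and $D$ is the diameter of $\mathcal B$ in this distance. The **covering number** $N(\epsilon,A)$ is the least number of closed balls of radius $\epsilon$ in $\mathbb R^n$ that cover $\bar XA$. This is the quantity $N(\sqrt n\epsilon,\mathcal F_{|S},\|\cdot\|_2)$ of Tulabandhula and Rudin. By taking a maximal separated subset, we can always find $N(\epsilon,A)$ points of $A$ at pairwise distances greater than $\epsilon$.

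For statements about risk, the labels are $y=X\beta+\sigma g$, with $\sigma>0$ and $g$ standard Gaussian. The two **minimax risks** are
$$\mathcal R=\inf_{\hat\theta}\sup_{\beta\in\mathcal B}\mathbb E\|\hat\theta(y)-\bar X\beta\|^2,\qquad 
\mathcal R_\Phi=\inf_{\hat\theta}\sup_{\beta\in\mathcal B}\mathbb E\|\hat\theta(y,\Phi(\beta))-\bar X\beta\|^2 .$$
We put $\bar\sigma=\sigma/\sqrt n$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The simplex of probability vectors with $T$ entries is $\Delta_T$.

## 3. A Conceptual Demonstration: Overtime Staffing

Let $\mathcal B$ be the unit $\ell_1$ ball and let $X^TX=nI$, as holds when $X$ consists of columns of a Hadamard matrix. The distance between models is then $\|\beta-\beta'\|$.

A service center has $2p$ stations, whose feature vectors $\tilde x_j$ are $\pm e_1,\dots,\pm e_p$. The demand above the baseline at station $j$ is $\beta^T\tilde x_j$. Regular staff absorb up to $1/s$ of this demand, and the rest requires overtime. Under a schedule of positive wages $w_{\nu j}$, the cost is
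$$\Phi_\nu(\beta)=\min_\pi\Big\{\sum_{j=1}^{2p}w_{\nu j}\pi_j:\ \pi_j\ge\beta^T\tilde x_j-\tfrac1s,\ \pi_j\ge0\Big\}.\tag{1}$$

The next proposition combines two classical devices. Thresholding is used to bound nonlinear widths of the $\ell_1$ ball (Stesin, 1975), and a sparse vector is determined by its moments (Prony's method). What we add is that ordinary operational costs carry out both steps.

**Proposition 1.** *In this setting, let $s=\lfloor V/2\rfloor+1$ and $w_{\nu j}=t_j^{\nu-1}$ for distinct positive numbers $t_j$. Then every level set lies in one ball of radius $\sqrt{2/(V+1)}$. In particular, $\mathcal R_\Phi\le2/(V+1)$.*

**Proof.** The optimal policy is $\pi_j=(\beta^T\tilde x_j-1/s)_+$, which has at most $s-1$ nonzero entries. Two such policies differ in at most $2(s-1)\le V$ entries. Any $V$ or fewer columns of the Vandermonde matrix $(w_{\nu j})$ are independent, so $\Phi(\beta)$ determines $\pi$. It therefore determines the vector with entries $\beta^\circ_i=\operatorname{sign}(\beta_i)(|\beta_i|-1/s)_+$. Finally,
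$$\|\beta-\beta^\circ\|^2=\sum_i\min\{|\beta_i|,1/s\}^2\le\frac1s\le\frac2{V+1}.\qquad\blacksquare$$

**Remark 2.** With other wages, $O(\log p)$ digits of each cost suffice. Let $s\le p$, $V=4s$ and $\delta=1/(400ps^2)$, and draw the entries of the wage matrix $W$ independently and uniformly from $(0,1)$.

The $2s$-sparse vectors with $\|d\|_1=1$ have a $\delta$-net in $\ell_1$ of size at most $(6p/\delta)^{2s}$. Each net point has an entry of magnitude at least $1/(2s)$, so $\Pr(\|Wd\|_\infty\le2\delta)\le(8s\delta)^{4s}$. The product of these two bounds is less than $1$. Hence some $W$ satisfies $\|Wd\|_\infty\ge\delta\|d\|_1$ for all $2s$-sparse $d$. Two models whose costs agree to within $\delta/s$ then have policies within $1/s$ in $\ell_1$, so the models are at distance at most $3/\sqrt s$.

**Connection to learning theory.** The vertices of $\mathcal B$ show that $N(1/2,\mathcal B)\ge2p$. Seven exact cost values reduce this number to $1$, however large $p$ is. Any general lower bound must therefore allow a loss in resolution, and the loss must grow at least like $\sqrt V$.

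## 4. Connections to Waists and Widths

A waist inequality says that a continuous map to $\mathbb R^V$ has a large level set. Gromov (2003) proved such inequalities for spherical and Gaussian measure, and Klartag (2016) for volumes in convex bodies. Hume (2024) records a covering number version for the Euclidean ball, with a constant that depends on the dimension. Huo et al. (2026) bound covering numbers of level sets in terms of an auxiliary map, for use in mean dimension theory. We need a comparison with the covering numbers of an arbitrary convex set, with no dependence on the dimension.

The theory of widths compares the diameters of level sets (DeVore et al., 1989). For symmetric convex sets in Hilbert space, the Borsuk–Ulam theorem and known inequalities between widths show that continuous measurements beat linear ones by at most $O(\sqrt V)$; see Ullrich (2026) for current bounds. For the $\ell_1$ ball, the logarithmic advantage of continuous measurements follows from Stesin (1975) and Garnaev and Gluskin (1984). A lower bound on a diameter supplies two distant models with equal costs. A learner with labeled data may easily tell two models apart, so we will need exponentially many.

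We obtain them from two topological theorems, which we restate here.

**Theorem 3** (Overlap theorem; Gromov, 2010; see Matoušek and Wagner, 2011, Theorem 2 and Eq. (2)). *Every continuous map $\Delta_T\to\mathbb R^V$ has a value that is attained on at least a fraction $1/(V+1)!-o(1)$ of the faces with $V+1$ vertices. Here $V$ is fixed, and $o(1)\to0$ as $T\to\infty$, uniformly over maps.*

**Theorem 4** (Topological Tverberg theorem; Bárány et al., 1981). *Let $P$ be prime and $T=(P-1)(V+1)+1$. Every continuous map $\Delta_T\to\mathbb R^V$ takes the same value at $P$ points with pairwise disjoint supports.*

## 5. Lower Bounds for Continuous Costs

We first state the main result and its counterpart for the risk. We then compare them with linear costs and specialize to the $\ell_1$ ball. The proofs follow in that order.

**Theorem 5** (Main result, covering number lower bound). *Let $\mathcal B$ be compact and convex, and let $\Phi:\mathcal B\to\mathbb R^V$ be continuous. For $0<\epsilon\le D$ and $0<\eta\le1/8$, put $r=\eta\epsilon/\sqrt{V+1}$. Then there is a cost value $\alpha$ with*
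$$N(r,\mathcal B_\alpha)\ \ge\ \frac18\left(\frac{r}{4(V+1)D}\right)^{V}N(\epsilon,\mathcal B)^{\,1-16\eta^2}.$$

Proposition 1 shows that no bound of this kind holds at radius $2\sqrt2\,\epsilon/\sqrt{V+1}$. The radius is thus optimal up to a constant factor. The power $V$ of $r/D$ is also needed, because $V$ linear costs can identify a model in a $V$-dimensional class.

Covering numbers limit one way of proving guarantees. The next theorem limits every learning algorithm.

**Theorem 6** (Risk lower bound). *For every compact convex $\mathcal B$, every design $X$, and every continuous $\Phi:\mathcal B\to\mathbb R^V$, the Gaussian regression risks satisfy*
$$\mathcal R\le CV\,(\mathcal R_\Phi+\sigma^2/n).$$

Linear costs are much weaker.

**Proposition 7** (Linear costs). *If $\mathcal B$ is compact and convex and $\Phi$ is linear, then for $0<\epsilon\le D$ some $\alpha$ satisfies*
$$N(\epsilon/4,\mathcal B_\alpha)\ge\Big(\frac{\epsilon}{4D}\Big)^VN(\epsilon,\mathcal B).$$
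*Moreover, $\mathcal R\le C(\mathcal R_\Phi+V\sigma^2/n)$.*

The covering bound applies to halfspace relaxations. Suppose each cost is relaxed by a fixed linear minorant $z_\nu^T\beta\le\Phi_\nu(\beta)$. When the true model is $\beta^*$, the relaxed set $\{\beta\in\mathcal B:z_\nu^T\beta\le\Phi_\nu(\beta^*)\ \forall\nu\}$ contains the level set of $(z_\nu^T\beta)_\nu$ through $\beta^*$.

**Theorem 8** (The $\ell_1$ ball). *Let $\mathcal B$ be the unit $\ell_1$ ball, let $X^TX=nI$, and let $s$ be an integer.*

*(a) If $s\ge4V$ and $p\ge s^5$, every continuous $\Phi$ has a level set with $N(1/\sqrt{8s},\mathcal B_\alpha)\ge p^{s/10}$.*

*(b) If $s\ge4$ and $p\ge s^5$, every linear $\Phi$ has a level set with $N(1/\sqrt{128s},\mathcal B_\alpha)\ge16^{-V}p^{s/10}$.*

*(c) Put $\rho=\sigma\sqrt{(\log p)/n}$. If $p\ge C$, $V\le p^{1/6}$ and $p^{-1/6}\le\rho\le1$, then*
$$\mathcal R\asymp\rho,\qquad \inf_{\Phi\text{ continuous}}\mathcal R_\Phi\asymp\min\{\rho,1/V\},$$
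*and the staffing costs of Proposition 1 attain this order. Every linear $\Phi$ with $V\le c(\log p)/\rho$ has $\mathcal R_\Phi\asymp\rho$.*

For this class, with features bounded by $1$, the upper bound of Tulabandhula and Rudin (2013, Theorem 6) is at most $(2p+1)^{\lceil1/\epsilon^2\rceil}$. In the range of part (a), no choice of decision problems improves the order of that exponent for all cost values. Taking $\rho=1$ and $\log p\ge V$ in part (c) shows that the factor $V$ in Theorem 6 is optimal.

### 5.1 Proof of Theorem 5

The idea is to mix $V+1$ random models. By the overlap theorem, one level set meets a fixed fraction of the resulting simplices. We will show that a small ball meets very few of them.

Let $\mathcal A$ be a finite set and $\mathcal C\subseteq\mathcal B$. A *mixing rule* assigns to each finite list $a_1,\dots,a_T$ in $\mathcal A$ a continuous map $\lambda\mapsto b(a_1,\dots,a_T;\lambda)$ from $\Delta_T$ to $\mathcal C$. Its value must not change when entries of zero weight are deleted from the list. Taking convex combinations is one example.

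**Lemma 9.** *Let $b$ be a mixing rule and let $a_1,\dots,a_{V+1}$ be independent and uniform on $\mathcal A$. Suppose that for every $z\in\mathbb R^n$,*
$$\Pr\big(\exists\lambda:\ \|\bar Xb(a_1,\dots,a_{V+1};\lambda)-z\|\le r\big)\le\omega .$$
*Then some $\alpha$ satisfies $N(r,\mathcal C\cap\mathcal B_\alpha)\ge1/\big(2(V+1)!\,\omega\big)$.*

**Proof.** List $\mathcal A$ in a fixed order and repeat this list $L$ times. This labels the vertices of $\Delta_T$, where $T=L|\mathcal A|$. As $L\to\infty$, the $V+1$ vertices of a random face lie in different repetitions with probability $1-o(1)$. Given this event, their labels, read in order, are independent and uniform. So any ball of radius $r$ meets the images under $\bar Xb$ of at most a fraction $\omega+o(1)$ of the faces.

Theorem 3, applied to $\Phi\circ b$, gives a value $\alpha$ attained on at least a fraction $1/(V+1)!-o(1)$ of the faces. A cover of $\bar X(\mathcal C\cap\mathcal B_\alpha)$ must meet the image of each of these. Divide the two fractions and take $L$ large. $\blacksquare$

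To bound $\omega$ we use the sharp form of Young's convolution inequality, rescaled as follows.

**Theorem 10** (Beckner, 1975; Brascamp and Lieb, 1976). *Let $0<a_i<1$, $\sum_ia_i^2=1$ and $p_i=1/(1-a_i^2)$. Let $Y_i$ be independent random vectors in $\mathbb R^n$ with densities $f_i$, and let $F$ be the density of $\sum_ia_iY_i$. For any centered isotropic Gaussian density $\varphi$,*
$$\frac{\|F\|_{L^\infty}}{\|\varphi\|_{L^\infty}}\le\prod_i\frac{\|f_i\|_{L^{p_i}}}{\|\varphi\|_{L^{p_i}}}.$$

Ball (1989) and Bobkov and Chistyakov (2014) used this inequality to bound densities of sums. We apply it after Gaussian smoothing. The resulting lemma says that a normalized sum of samples from a separated set is almost as spread out as a single sample, in any dimension.

**Lemma 11.** *Let $u_1,\dots,u_M\in\mathbb R^n$, $M\ge2$, be at pairwise distances at least $\epsilon$, and let $U_1,\dots,U_m$ be independent and uniform on these points. If $a_i\ge0$, $\sum_ia_i^2=1$ and $0<t\le1/4$, then for every $z$,*
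$$\Pr\Big(\Big\|\sum_ia_iU_i-z\Big\|\le t\epsilon\Big)\le4M^{-(1-4t^2)}.$$

**Proof.** If some $a_i>2t$, condition on the other samples. At most one value of $U_i$ puts the sum in the ball, so the probability is at most $1/M$. After dropping zero coefficients, we may therefore assume that $0<a_i\le1/2$ for all $i$.

Let $\varphi$ be the density of $\mathcal N(0,vI)$ with $v=\epsilon^2/(8\log M)$, and let $f=M^{-1}\sum_j\varphi(\cdot-u_j)$. Fix $0<h\le1/2$ and let $Z\sim\mathcal N(0,\frac v{1+h}I)$, whose density is proportional to $\varphi^{1+h}$. Writing $f^{1+h}=f\cdot f^h$ and expanding the first factor gives
$$\frac{\int f^{1+h}}{\int\varphi^{1+h}}=M^{-h}\,\frac1M\sum_j\mathbb E\Big(1+\sum_{l\ne j}G_{jl}\Big)^h,\qquad G_{jl}=\frac{\varphi(Z+u_j-u_l)}{\varphi(Z)}.$$
With $d=\|u_j-u_l\|\ge\epsilon$, a Gaussian integral gives
$$\mathbb E\,G_{jl}^{1/2}=\exp\Big(\frac{d^2}{8v(1+h)}-\frac{d^2}{4v}\Big)\le e^{-\epsilon^2/(8v)}=\frac1M .$$
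By Jensen's inequality and subadditivity of the square root,
$$\mathbb E\Big(1+\sum_{l\ne j}G_{jl}\Big)^h\le\Big(1+\sum_{l\ne j}\mathbb E\,G_{jl}^{1/2}\Big)^{2h}\le4^h.$$
Take $h=p_i-1=a_i^2/(1-a_i^2)\le1/3$. Then $\|f\|_{L^{p_i}}/\|\varphi\|_{L^{p_i}}\le(4/M)^{a_i^2}$.

Now apply Theorem 10 with every $f_i=f$. Writing $S=\sum_ia_iU_i$, the density of the sum is the continuous function $F(z)=\mathbb E\,\varphi(z-S)$. Hence
$$\mathbb E\exp\big(-\|S-z\|^2/(2v)\big)\le4/M.$$
On the event $\|S-z\|\le t\epsilon$ the exponential is at least $M^{-4t^2}$, and the lemma follows. $\blacksquare$

**Proof (of Theorem 5).** The claim is trivial if $M:=N(\epsilon,\mathcal B)=1$. Otherwise let $\mathcal A\subset\mathcal B$ consist of $M$ models at pairwise distances greater than $\epsilon$, and mix them by convex combinations. Let $U_1,\dots,U_{V+1}$ be independent and uniform on $\bar X\mathcal A$.

Put $J=\lceil DV/r\rceil$. Every $\lambda\in\Delta_{V+1}$ can be rounded to some $\lambda'\in\Delta_{V+1}$ whose entries are multiples of $1/J$, with $|\lambda_i-\lambda_i'|\le1/J$. This moves $\sum_i\lambda_iU_i$ by at most $D\|\lambda-\lambda'\|_1/2\le DV/J\le r$. Since $D/r\ge8$, the number of possible $\lambda'$ is
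$$\binom{J+V}{V}\le\big(e(D/r+2)\big)^V\le(4D/r)^V.$$

Each $\lambda'$ has $\|\lambda'\|\ge1/\sqrt{V+1}$. Lemma 11, with $a=\lambda'/\|\lambda'\|$ and $t=2\eta$, gives
$$\Pr\Big(\Big\|\sum_i\lambda_i'U_i-z\Big\|\le2r\Big)\le4M^{-(1-16\eta^2)}.$$
By a union bound, Lemma 9 applies with $\omega=4(4D/r)^VM^{-(1-16\eta^2)}$. The inequality $(V+1)!\le(V+1)^V$ completes the proof. $\blacksquare$

### 5.2 Proof of Theorem 6

We need models that have equal costs and are separated, yet are close enough for the noise to confuse them. We use Theorem 4 for this, which avoids the factorial in Theorem 3. Two known statistical facts come first.

**Theorem 12** (Consequence of Neykov, 2022, Theorem 2.11). *There are absolute constants $C$ and $\gamma\in(0,1]$ with the following property. If $\mathcal B$ is compact and convex and $\mathcal R>0$, there is $\epsilon>0$ with $\mathcal R\le C\epsilon^2$ such that $\bar X\mathcal B$ contains at least $\exp(\epsilon^2/\bar\sigma^2)$ points that lie in one ball of radius $\epsilon$ and are at pairwise distances at least $\gamma\epsilon$.*

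**Lemma 13** (Fano). *Suppose some $\bar X\mathcal B_\alpha$ contains $J\ge16$ points at pairwise distances at least $d$, all in one ball of radius $b$, where $b^2/\bar\sigma^2\le\frac12\log J$. Then $\mathcal R_\Phi\ge d^2/8$.*

**Proof.** Choose the truth uniformly from these points. The costs carry no information about the choice, and the labels carry at most $b^2/(2\bar\sigma^2)\le\frac14\log J$. By Fano's inequality, every test errs with probability at least $1/2$. So every estimate is at distance at least $d/2$ from the truth with probability at least $1/2$. $\blacksquare$

The next lemma says that any large local packing contains many nearly orthogonal directions, when viewed from a suitable point of its convex hull. We find that point by an exponential tilt; Eldan (2018) uses tilts in a related way to control covariances. The rest is a standard decoupling argument for restricted isometries (see Adamczak et al., 2011).

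**Lemma 14.** *For each $\gamma\in(0,1]$ there are $c_\gamma\in(0,1]$ and $C_\gamma$ with the following property. Suppose a ball of radius $1$ contains at least $e^k$ points at pairwise distances at least $\gamma$, and let $s\ge1$ be an integer with $k\ge C_\gamma s$. Then there are a point $\bar u$ in their convex hull and $T\ge s\,e^{c_\gamma k/s}$ of the points, $u_1,\dots,u_T$, such that*
$$\frac{\gamma^2}8\|a\|^2\le\Big\|\sum_ia_i(u_i-\bar u)\Big\|^2\le5\|a\|^2\tag{2}$$
*for every $a\in\mathbb R^T$ with at most $s$ nonzero entries.*

**Proof.** Center the ball at the origin, let $U$ be uniform on the points, and put $\Lambda(v)=\log\mathbb E\,e^{\langle v,U\rangle}$. Let $v^*$ be a global maximizer of $\Lambda(v)-2\|v\|^2/k$. Tilt the law of $U$ by $e^{\langle v^*,U\rangle}$, and let $\bar u$ be the new mean.

Stationarity gives $\bar u=4v^*/k$, so $\|v^*\|\le k/4$. Each point therefore has tilted probability at most $e^{2\|v^*\|-k}\le e^{-k/2}$. Let $\xi=U-\bar u$ under the tilted law. Then $\|\xi\|\le2$, and
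$$\Pr(\|\xi\|<\gamma/2)\le e^{-k/2},\qquad \mathbb E\,e^{\langle v,\xi\rangle}\le e^{2\|v\|^2/k}\ \text{ for all }v.\tag{3}$$
The first bound holds because at most one point is closer than $\gamma/2$ to $\bar u$. The second compares the maximum at $v^*$ with the value at $v^*+v$.

Put $\tau=\gamma^2/80$, $c_\gamma=\tau^2/32$ and $T=s\lceil e^{c_\gamma k/s}\rceil$. Draw independent copies $\xi_1,\dots,\xi_{2T}$ and write $\xi_a=\sum_ia_i\xi_i$. Let $\Gamma$ be the maximum of $\langle\xi_a,\xi_b\rangle$ over $s$-sparse unit vectors $a,b$ with disjoint supports.

Split an $s$-sparse vector as $a=a'+a''$ by assigning each coordinate to one part at random. Then $\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle$ is four times the average of $\langle\xi_{a'},\xi_{a''}\rangle$. Since $\|a'\|\|a''\|\le\|a\|^2/2$,
$$\Big|\,\|\xi_a\|^2-\sum_ia_i^2\|\xi_i\|^2\Big|\le2\Gamma\|a\|^2.\tag{4}$$

For each pair of disjoint supports of size $s$, take $1/4$-nets of the two unit spheres, each of size at most $9^s$. The total number of pairs $(a,b)$ of net points is at most
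$$\binom{2T}{s}^29^{2s}\le(36e)^{2s}e^{\tau^2k/16}.$$
For each pair, conditioning on $\xi_b$ and using (3) gives
$$\Pr\big(\langle\xi_a,\xi_b\rangle>\tau\|\xi_b\|\big)\le e^{-\tau^2k/8}.$$
If $C_\gamma$ is large, then with probability at least $3/4$ none of these events occurs. The maximum of a bilinear form over two spheres is at most twice its maximum over $1/4$-nets. Together with (4), this gives $\Gamma\le2\tau\sqrt{4+2\Gamma}$. Hence $\Gamma\le5\tau$, that is, $2\Gamma\le\gamma^2/8$.

By (3) and Markov's inequality, with probability at least $3/4$ there are also $T$ samples with $\|\xi_i\|\ge\gamma/2$. Fix an outcome with both properties and keep these $T$ samples. Inequality (4) now implies (2). $\blacksquare$

**Proof (of Theorem 6).** Assume $\mathcal R>0$, take $\epsilon$ and $\gamma$ from Theorem 12, and put
$$k=\epsilon^2/\bar\sigma^2,\qquad h=2(V+1),\qquad s=2h,\qquad E=e^{c_\gamma k/s}.$$
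If $k<C_\gamma s$ or $E<16$, then $\mathcal R\le Ck\bar\sigma^2\le C'V\bar\sigma^2$, and we are done.

Otherwise apply Lemma 14 to the packing, scaled by $1/\epsilon$. We obtain $\bar\beta,\beta_1,\dots,\beta_T\in\mathcal B$ such that the vectors $\bar X(\beta_i-\bar\beta)/\epsilon$ satisfy (2). By Bertrand's postulate there is a prime $P\in[2E,4E]$. Then $T':=(P-1)(V+1)+1\le T$. With $\kappa^2=c_\gamma/20$, define
$$\beta(\lambda)=\bar\beta+\frac{\kappa}{\max\{1,\sqrt h\,\|\lambda\|\}}\sum_{i=1}^{T'}\lambda_i(\beta_i-\bar\beta),\qquad\lambda\in\Delta_{T'}.$$
This map is continuous, and its values lie in $\mathcal B$ by convexity.

Theorem 4 gives $P$ points $\lambda$ with disjoint supports and the same cost $\Phi(\beta(\lambda))$. Their supports have at most $P(V+1)$ elements in total, so at least $P/2\ge E$ of them have support size at most $h$. For each of these, $\sqrt h\|\lambda\|\ge1$, and thus
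$$\beta(\lambda)-\bar\beta=\frac\kappa{\sqrt h}\sum_i\frac{\lambda_i}{\|\lambda\|}(\beta_i-\bar\beta).$$
By (2), these models lie within distance $b$ of $\bar\beta$ and are at pairwise distances at least $d$, where
$$b^2=\frac{5\kappa^2\epsilon^2}h,\qquad d^2=\frac{\kappa^2\gamma^2\epsilon^2}{4h}.$$
Since $b^2/\bar\sigma^2=10\kappa^2k/s=\frac12\log E$, Lemma 13 gives $\mathcal R_\Phi\ge d^2/8\ge c\,\mathcal R/V$. $\blacksquare$

### 5.3 Proofs of Proposition 7 and Theorem 8

For linear costs, a standard volume comparison takes the place of topology.

**Proof (of Proposition 7).** Let $\beta_1,\dots,\beta_M$ lie in a compact convex set $\mathcal C\subseteq\mathcal B$ of diameter at most $D'$, and let $0<t<1$. The sets $(1-t)\Phi(\beta_i)+t\Phi(\mathcal C)$ lie in $\Phi(\mathcal C)$. Each occupies at least a fraction $t^V$ of its volume, measured in its affine hull. Some $\alpha$ therefore belongs to at least $t^VM$ of them.

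For each of these indices there is $\beta_i'\in\mathcal C$ with $(1-t)\beta_i+t\beta_i'\in\mathcal B_\alpha$. Two original points at distance $d$ give new points at distance at least $(1-t)d-tD'$.

For the first claim, take $N(\epsilon,\mathcal B)$ points at pairwise distances greater than $\epsilon$, with $\mathcal C=\mathcal B$ and $t=\epsilon/(4D)$. The new points are more than $\epsilon/2$ apart, so no ball of radius $\epsilon/4$ contains two of them.

For the second claim, assume $\mathcal R>0$. Take the models from Theorem 12 and contract them by a factor $1/2$ toward one of them. Let $\mathcal C$ be the convex hull of the result, and put $t=\gamma/8$ and $k=\epsilon^2/\bar\sigma^2$. We obtain at least $(\gamma/8)^Ve^k$ models in one level set, in a ball of radius $\epsilon/2$, at pairwise distances at least $\gamma\epsilon/4$. If $k\ge CV$, their number is at least $e^{k/2}\ge16$, and Lemma 13 gives $\mathcal R_\Phi\ge c\mathcal R$. Otherwise $\mathcal R\le C'V\bar\sigma^2$. $\blacksquare$

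Averaging $V+1$ models can shorten them by a factor of order $\sqrt V$. In the $\ell_1$ ball we avoid this loss by splicing the models instead, with a parametrization familiar from necklace splitting (Alon, 1987).

**Proof (of Theorem 8).** Since $\bar X$ is an isometry, we may work in $\mathbb R^p$. Let $Q=\lfloor p/s\rfloor$ and index $sQ$ of the coordinates by pairs $(j,a)\in[s]\times[Q]$. We call $j$ a block and $a$ a letter. Let $\mathcal C\subset\mathcal B$ consist of the nonnegative vectors on these coordinates with mass $1/s$ in each block. Its points have norm at most $1/\sqrt s$, and its diameter is $\sqrt{2/s}$.

*(a)* Given words $w^1,\dots,w^T\in[Q]^s$ and $\lambda\in\Delta_T$, divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\lambda_i$, and set
$$b(w^1,\dots,w^T;\lambda)=\sum_{i,j}\Big|I_i\cap\Big[\frac{j-1}s,\frac js\Big]\Big|\;e_{(j,w^i_j)} .$$
This is a mixing rule with values in $\mathcal C$. With $V+1$ words, all but at most $V$ blocks are *pure*, meaning that their mass lies on a single letter.

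Fix $z$, and let $a_j^*$ maximize $z_{(j,a)}$ over $a$. A pure block $j$ with letter $a\ne a_j^*$ contributes at least
$$\big(1/s-z_{(j,a)}\big)^2+z_{(j,a_j^*)}^2\ge\frac1{2s^2}$$
to $\|b-z\|^2$. If $\|b-z\|^2\le1/(8s)$, there are at most $s/4$ such blocks. Since $V\le s/4$, in at least $s/2$ blocks one of the $V+1$ words must carry the letter $a_j^*$.

For independent uniform words, this event has probability at most $\omega=2^s\big((V+1)/Q\big)^{s/2}$. We have $V+1\le s/2$, $Q\ge p/(2s)$ and $2(V+1)!\le s^{s/2}$. Lemma 9 therefore gives an $\alpha$ with
$$N\big(1/\sqrt{8s},\ \mathcal C\cap\mathcal B_\alpha\big)\ge\Big(\frac p{4s^3}\Big)^{s/2}\ge\Big(\frac p{s^4}\Big)^{s/2}\ge p^{s/10}.\tag{5}$$

*(b)* Inequality (5) with $V=1$ shows that $N(1/\sqrt{8s},\mathcal C)\ge p^{s/10}$. Apply Proposition 7 to $\mathcal C$, where $\epsilon/(4D)=1/16$.

*(c)* Least squares over $\mathcal B$ satisfies
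$$\|\hat\beta-\beta\|^2\le\bar\sigma\langle\bar X^Tg,\hat\beta-\beta\rangle\le2\bar\sigma\|\bar X^Tg\|_\infty .$$
Hence $\mathcal R\le C\rho$. With Proposition 1, this gives the upper bounds.

For the lower bound, take $s=\max\{4V,\lceil5/\rho\rceil\}$, so that $s^5\le p$ when $p$ is large. By (5), some level set contains at least $p^{s/10}$ points of norm at most $1/\sqrt s$, at pairwise distances greater than $1/\sqrt{8s}$. Also
$$\frac1{s\bar\sigma^2}=\frac{\log p}{s\rho^2}\le\frac s{20}\log p .$$
Lemma 13 gives $\mathcal R_\Phi\ge1/(64s)\ge c\min\{\rho,1/V\}$. The case $V=1$ gives $\mathcal R\ge c\rho$. The claim for linear costs follows from Proposition 7, because $V\sigma^2/n=V\rho^2/\log p$. $\blacksquare$

## 6. Discussion and Conclusion

We return to the three questions, for continuous costs on convex classes. Apart from the losses displayed in Theorems 5 and 6, knowing $V$ costs buys at most a factor of order $\sqrt V$ in resolution (Q1) and of order $V$ in Gaussian regression risk (Q2). A staffing problem attains both orders, and replacing its costs by as many linear constraints can lose the whole gain (Q3). In the worst case, then, a large improvement in a slow minimax rate requires knowing many costs. A more elaborate single decision problem cannot provide it.

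Several matters lie outside these results:

- **Particular cost values.** Our bounds concern the least informative value. Other values may help much more.
- **One-sided knowledge.** The lower bounds cover it, but the staffing example uses bounds on the costs from both sides. We have not determined the best gain from upper bounds on convex costs alone.
- **Adaptive choices.** If each decision problem may depend on earlier answers, the situation changes: logarithmically many adaptive continuous measurements locate a vector to any accuracy (Krieg et al., 2024).
- **The factor $(V+1)^{-V}$ in Theorem 5.** It comes from the constant in the overlap theorem, and we do not claim that it is necessary.
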